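\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Convergence of the asynchronous D-iteration at spectral radius one:\\
mixing-time rate under bounded delays and a threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hong, Mathieu and Burnside proved, without a rate, that the distributed D-iteration computes an eigenvector of a stochastic matrix when only negative fluid is diffused. In this paper, we let a node diffuse a fraction $\alpha$ of its fluid when it is negative and a fraction $\beta$ when it is positive. We assume that each node is visited at intervals in $[s,S]$ and that each link delivers in order within time $D$. The schedule is otherwise arbitrary. If $s(1/\beta-1)>D+S/\alpha$, we show that on every irreducible matrix, reversible or not, the error contracts in a time at most proportional to the mixing time of the reversed chain, with no further dependence on the dimension. For suitable $\alpha,\beta$ and bounded $S/s$, our bound has the optimal worst-case order among diffusion schemes, matrix by matrix. For $s=1$ and integers $S,D$, the condition is sharp, up to exchanging $\alpha$ with $\beta$ and apart from the case of equality: beyond it, the time is exponential in the dimension on a directed cycle. In particular, this happens for every linear rule $\alpha=\beta$.
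\end{abstract}

\noindent\textbf{Keywords:} fixed point, stationary distribution, diffusion, asynchronous computation, mixing time.

\section{Introduction}\label{sec:intro}

Large sparse linear problems are commonly shared between processors that run at different speeds and communicate with delays. Asynchronous iterations let each processor work without waiting for the others. When the iteration is a contraction in a weighted maximum norm, both their convergence and their speed are well understood \cite{BT,FJ}. There is no such contraction for the equation
\[
X=\Pb X,
\]
where $\Pb$ is a non-negative $N\times N$ matrix of spectral radius one. This is the equation of the stationary distribution of a Markov chain, and it is the subject of this paper.

The D-iteration treats the residual $\Pb X-X$ as a signed fluid which the nodes pass to their neighbours. Hong, Mathieu and Burnside \cite{HMB} proved that its distributed version converges when $\Pb$ has a positive left eigenvector, the delays are bounded and only negative fluid is diffused. Their bounds on the speed concern the sequential algorithm with spectral radius less than one. The Red Light Green Light method of Avrachenkov, Brown and Litvak \cite{ABL} diffuses both signs, and converges exponentially under conditions on the chain and on the schedule. Avrachenkov, Gregoris and Litvak \cite{AGL} bound its rate through the Poincar\'e constant, for reversible and nearly reversible chains and without delays. Rates are also known when the updates are random, for averaging dynamics \cite{EPP} and for symmetric positive definite systems with delays \cite{CM}.

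Concerning general matrices and arbitrary schedules with bounded delays, the basic result is the geometric convergence of the asynchronous power iteration, due to Lubachevsky and Mitra \cite{LM}. See \cite{BT,NO,SOP} for the related agreement and push-sum algorithms, and \cite{TBT} for nonexpansive maps. The rates in this line of work come from multiplying small matrix entries along paths, and the resulting times are exponential in $N$ in the worst case. A synchronizer \cite{Awe} restores the speed of the synchronous iteration, but it makes processors wait. We know of no earlier scheme without waiting that is proved to converge at the mixing rate on every irreducible chain under such schedules.

We obtain such a scheme by a small change to the rule of \cite{HMB}. A visited node diffuses a fraction $\alpha$ of its fluid if this fluid is negative, and a fraction $\beta$ otherwise. Suppose that the visits of a node are between $s$ and $S$ apart and that each link delivers in order within time $D$. Depending on the schedule, fluid diffused with the fraction $\gamma$ then needs an average time per hop between
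\begin{equation}\label{eq:ab}
a(\gamma)=s\Big(\frac1\gamma-1\Big)\qquad\text{and}\qquad b(\gamma)=D+\frac S\gamma .
\end{equation}
We show that the speed of convergence depends on whether the intervals $[a(\alpha),b(\alpha)]$ and $[a(\beta),b(\beta)]$ overlap. Below, $\Pb$ is irreducible and $\tau$ is a constant that is at most four times the mixing time of the reversed chain.
\begin{itemize}
\item If the intervals are disjoint, the entrywise error is reduced by a factor $\varepsilon\le 1/2$ in time $O(\tau\log(1/\varepsilon))$, with a constant that depends only on $\alpha,\beta,s,S,D$ (Theorem~\ref{th:main}). An explicit choice of $\alpha,\beta$ gives $O\big(\frac Ss(S+D)\,\tau\log(1/\varepsilon)\big)$ with an absolute constant.
\item On every matrix with $\tau\ge8$, every diffusion scheme with fractions in $[0,1]$ needs time $\Omega((S+D)\tau)$ to halve the error, for some starting vector and schedule (Theorem~\ref{th:lower}).
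\item If the interiors of the intervals meet, and $S/s$, $D/s$ are integers, halving the error can take time $e^{\Omega(N)}$ on a directed cycle, where $\tau=N/2$ (Theorem~\ref{th:exp}). This includes all rules with $\alpha=\beta$.
\end{itemize}
The rule of \cite{HMB} is $(\alpha,\beta)=(1,0)$, and it can be slower than ours by a factor of order $N$ (Remark~\ref{rem:old}). For the whole class of matrices of \cite{HMB}, reducible ones included, we prove an asymptotic rate (Theorem~\ref{th:red}). A cap on the positive diffusions keeps the scheme convergent even when the delays are unbounded (Theorem~\ref{th:fair}).

Several ingredients come from elsewhere. Partial diffusions are defined in \cite{HMB}, and the cancellation of opposite fluids is used in \cite{HMB,ABL}. Step sizes that depend on the sign of the residual appear, for other purposes, in reinforcement learning \cite{MN,MLL}. Lemma~\ref{lem:flux} is a counting argument in the style of Little's law \cite{Lit}, and Lemma~\ref{lem:barrier} is a weighted maximum norm estimate of the classical kind \cite{BT,FJ}. The relation between mixing and hitting large sets is the theme of \cite{Ald,Oli,PS}. Exponential slowdowns are known for walks and averaging on changing graphs \cite{AKL,OT}. In our example the graph and the weights are fixed and only the timing changes.

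Section~\ref{sec:frame} describes the model. Section~\ref{sec:diter} gives its general properties and the convergence without delay bounds. Section~\ref{sec:speed} proves the upper bounds on the convergence time, and Section~\ref{sec:lower} the lower bounds.

\section{General framework}\label{sec:frame}

Our notation is as follows:
\begin{itemize}
\item $\Omega$ is the set of the $N$ nodes, $\one$ is the all-ones vector and $e=\one/N$;
\item $\Pb=(p_{ij})$ is a non-negative matrix whose columns sum to one;
\item there is a \emph{link} $j\to i$ when $p_{ij}>0$, and loops count as links;
\item $X_0$ is a starting vector with positive entries;
\item $\sigma(X)=\sum_ix_i$, $|X|=\sum_i|x_i|$, $\|X\|_\infty=\max_i|x_i|$ and $\osc(X)=\max_ix_i-\min_ix_i$;
\item $f^+=\max(f,0)$ and $f^-=\max(-f,0)$.
\end{itemize}
The paper \cite{HMB} allows any non-negative matrix with a positive left eigenvector for the eigenvalue one, and starts from $e$. A positive diagonal change of variables turns either setting into the other. The rule $(\alpha,\beta)$ commutes with such changes, so it can be run without knowing the left eigenvector.

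\subsection{Mixing constant}

Let $\Pb$ be irreducible, and let $\pi>0$ satisfy $\Pb\pi=\pi$ and $\sigma(\pi)=1$. In the variables $y_i=x_i/\pi_i$, the map $X\mapsto\Pb X$ becomes $y\mapsto\Qb y$, where
\[
q_{ij}=p_{ij}\pi_j/\pi_i .
\]
We have $\Qb\one=\one$ and $\pi^T\Qb=\pi^T$. The matrix $\Qb$ is the transition matrix of the reversed chain.

\begin{definition}
The \emph{mixing constant} $\tau=\tau(\Pb)$ is the least number $\tau\ge1$ such that
\[
\osc(y)\le\tau\,\|y-\Qb y\|_\infty\qquad\text{for all }y\in\mathbb R^N .
\]
\end{definition}

It is finite because the kernel of $\Ib-\Qb$ consists of the constant vectors. We always have $\|y-\Qb y\|_\infty\le\osc(y)$. Hence, for $N\ge2$, compactness gives a non-constant $y$ for which equality holds in the definition. The directed cycle of even length has $\tau=N/2$.

\begin{property}
If $\osc(\Qb^ky)\le\frac12\osc(y)$ for all $y$, then $\tau\le4k$. This applies when every row of $\Qb^k$ is within $1/4$ of $\pi$ in total variation.
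\end{property}
\begin{proof}
We have $\|y-\Qb^ky\|_\infty\le k\|y-\Qb y\|_\infty$, so $\osc(y)\le\frac12\osc(y)+2k\|y-\Qb y\|_\infty$. In the second case, any two rows of $\Qb^k$ are within $1/2$ in total variation, which gives the hypothesis.
\end{proof}

\subsection{Schedules and diffusion rules}

Node $i$ holds an estimate $x_i$ and a fluid $F_i$. Initially $X=X_0$, $F=\Pb X_0-X_0$ and the links are empty. The history vector of \cite{HMB} is $X-X_0$. There are two kinds of events:
\begin{itemize}
\item a \emph{visit} of $i$ with a fraction $\gamma\in[0,1]$: the amount $u=\gamma F_i$ is removed from $F_i$ and added to $x_i$, and a packet of amount $p_{ki}u$, possibly zero, is put on each link $i\to k$;
\item a \emph{delivery} on a link $j\to i$: the oldest packet is removed from the link and its amount is added to $F_i$.
\end{itemize}
A \emph{schedule} is a sequence of visits and deliveries at positive non-decreasing times, with finitely many events in each bounded interval. It does not specify the fractions. The state at time $t$ is the state after all events of time at most $t$.

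\begin{definition}
A schedule is \emph{fair} if every node is visited infinitely often and every packet is delivered. For $0<s\le S$ and $D\ge0$, it is an \emph{$(s,S,D)$-schedule} if moreover each node is first visited by time $S$, its consecutive visits are between $s$ and $S$ apart, and each packet is delivered at most $D$ after it is sent. We then write
\[
T=S+D,\qquad\kappa=S/s .
\]
\end{definition}

\begin{definition}
The \emph{rule $(\alpha,\beta)$} uses $\gamma=\alpha$ when $F_i<0$ and $\gamma=\beta$ otherwise.
\end{definition}

Every rule in which the diffused amount is a fixed positively homogeneous function of $F_i$ has this form.

\begin{remark}
The model covers any assignment of the nodes to any number of processors. Links inside a processor deliver at once, and a grouped transmission is a series of deliveries. If a network reorders packets, the receiver can hold an early packet until its predecessors arrive, and continue its visits meanwhile. This preserves fairness and the bound $D$.
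\end{remark}

\section{Application to the distributed D-iteration}\label{sec:diter}

\subsection{General results}

The following bookkeeping is used only in the analysis. Each visit of $j$ \emph{produces a value} of $j$, namely the new $x_j$. The initial $x_j$ counts as produced at time $0$. We attach to each packet the value produced by the visit that sent it. Let $\xi_{ij}$ be the value attached to the last packet delivered on $j\to i$, or the initial $x_j$ if there is none. The \emph{stored values} of $j$ are $x_j$, the numbers $\xi_{ij}$, and the values attached to its undelivered packets.

\begin{property}[Diffusion equations]\label{pr:fund}
At all times, the packets on $j\to i$ add up to $p_{ij}(x_j-\xi_{ij})$, and
\begin{equation}\label{eq:F}
F_i=\sum_jp_{ij}\xi_{ij}-x_i .
\end{equation}
Hence $F_i$ and the packets travelling to $i$ add up to $(\Pb X-X)_i$, and a visit of $i$ performs
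\begin{equation}\label{eq:visit}
x_i\leftarrow(1-\gamma)x_i+\gamma\sum_jp_{ij}\xi_{ij}.
\end{equation}
\end{property}
\begin{proof}
The amount of a packet on $j\to i$ is $p_{ij}$ times the difference between its value and the preceding value of $j$. Since deliveries are in order, the sum over the link telescopes. Equation \eqref{eq:F} holds initially, and each event changes its two sides by the same amount.
\end{proof}

\begin{property}[Comparison]\label{pr:comp}
Let $\Pb Y=Y$. If at some moment all stored values of every node $j$ are at least $Y_j$, this remains true afterwards. The same holds with ``at most''.
\end{property}
\begin{proof}
New values are created only by \eqref{eq:visit}, which preserves these bounds.
\end{proof}

\begin{property}[Age of the values]\label{pr:age}
On an $(s,S,D)$-schedule, a value that is stored at any moment of time $t$ was produced no earlier than $t-T$. The current $x_j$ was produced no earlier than $t-S$.
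\end{property}
\begin{proof}
If a value of $j$ is produced at time $t'$, the next visit of $j$ occurs by time $t'+S$. The packets of that visit are delivered by time $t'+T$, and then the value is no longer stored.
\end{proof}

\subsection{Counting fluids}

By Property~\ref{pr:fund}, the fluids in the nodes and in the packets add up to $\sigma(\Pb X-X)=0$. The positive ones and the negative ones therefore have the same total mass, which we call $\Phi(t)$. A visit does not change $\Phi$. When a packet of amount $f$ reaches a node $i$ whose fluid has the opposite sign, a mass $\min(|f|,|F_i|)$ of each sign is \emph{cancelled}, and $\Phi$ decreases by this mass. Other deliveries do not change $\Phi$.

For a time interval $(t_0,t_1]$, let $U^+$ and $U^-$ be the sums of $u^+$ and of $u^-$ over its visits. Then
\begin{equation}\label{eq:U}
U^--U^+=\sigma(X(t_0))-\sigma(X(t_1)).
\end{equation}
The next lemma is the key estimate. The two fluids have the same mass, so if the negative one always travels faster, every sustained movement of fluid is paid for by a decrease of $\sigma(X)$.

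\begin{lemma}[Flux]\label{lem:flux}
Consider an $(s,S,D)$-schedule, and let $\alpha,\beta\in(0,1]$ be such that $a=a(\beta)$ exceeds $b=b(\alpha)$. Assume that during $(t_0,t_1]$ the fractions are at least $\alpha$ for negative fluid and at most $\beta$ for positive fluid. Then
\[
U^+\le\frac b{a-b}\big(U^--U^++2\Phi(t_0)\big).
\]
\end{lemma}
\begin{proof}
For each node $i$, cut the interval into segments at the visits of $i$. Let $c_J$ be the mass cancelled at $i$ during the segment $J$. Within $J$, the total decrease of $F_i^+$ is $c_J$, and so is that of $F_i^-$. The sum of the $c_J$ over all nodes and segments is $\Phi(t_0)-\Phi(t_1)$. We estimate $\int_{t_0}^{t_1}\Phi$ in two ways.

\emph{Negative fluid.} A segment lasts at most $S$. During it, $F_i^-$ is at most its final value plus $c_J$. This final value is at most $u^-/\alpha$ if the segment ends with a visit that diffuses $u$, and it is $F_i^-(t_1)$ for the last segment. The nodes therefore contribute at most
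\[
S\big(U^-/\alpha+\Phi(t_1)+\Phi(t_0)-\Phi(t_1)\big)
\]
to the integral. The negative packets present during the interval have total mass at most $\Phi(t_0)+U^-$, and each stays for at most $D$. Hence
\[
\int_{t_0}^{t_1}\Phi\le bU^-+T\Phi(t_0).
\]

\emph{Positive fluid.} A visit that diffuses $u>0$ leaves at least $(1/\beta-1)u=au/s$ in the node. So $F_i^+\ge au/s-c_J$ on the following segment $J$. If $J$ ends with a visit, it lasts at least $s$, and $au\le\int_JF_i^++sc_J$. If $J$ is the last segment, then $au\le sF_i^+(t_1)+sc_J$. Summing, we get
\[
aU^+\le\int_{t_0}^{t_1}\Phi+s\Phi(t_0).
\]
Since $s\le T\le b$, the two estimates give $aU^+\le bU^-+2b\Phi(t_0)$. It remains to subtract $bU^+$ from both sides.
\end{proof}

\subsection{Convergence}

We first give a safeguard for the case in which no bound on the schedule holds. A rule has the \emph{cap} $\Gamma\ge0$ if a node uses the fraction $0$ whenever the sum of its positive diffusions would otherwise exceed $\Gamma$. The scheme of \cite{HMB} corresponds to $\alpha=1$ and $\Gamma=0$.

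\begin{theorem}[Unbounded delays]\label{th:fair}
Let $\Pb$ be possibly reducible, $\alpha\in(0,1]$ and $\beta\in[0,1]$. On any fair schedule, the rule $(\alpha,\beta)$ with a finite cap converges to a vector $X_\infty\ge0$ that satisfies $\Pb X_\infty=X_\infty$ and is positive on every closed class. If $\Gamma=0$, then $X_\infty$ is the largest fixed vector below $X_0$.
\end{theorem}
\begin{proof}
Property~\ref{pr:comp} gives $X\ge0$. Over the whole run $U^+\le N\Gamma$, so \eqref{eq:U} gives $U^-\le N\Gamma+|X_0|$. Thus $X$ has finite total variation and converges to some $X_\infty$. By fairness $\xi_{ij}\to(X_\infty)_j$, so $F\to\Pb X_\infty-X_\infty$ by \eqref{eq:F}. No entry of this limit is negative, since otherwise $U^-$ would be infinite. The entries add up to zero, so they all vanish.

By Property~\ref{pr:comp}, $X_\infty\ge Y$ for every fixed vector $Y\le X_0$. Taking for $Y$ a small multiple of the stationary vector of a closed class gives the positivity. If $\Gamma=0$, we also have $X_\infty\le X_0$.
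\end{proof}

\section{Convergence speed}\label{sec:speed}

In this section the schedule is an arbitrary $(s,S,D)$-schedule, and there is no cap unless one is mentioned. We start with a decay estimate on a set of nodes where the iteration is contracting.

\begin{lemma}[Decay]\label{lem:barrier}
Let $E\subseteq\Omega$, and let $\Mb=(m_{ij})$ be a non-negative matrix indexed by $E$ and supported on the links. Assume $\Mb g\le(1-\varepsilon)g$, where $g>0$ and $0<\varepsilon\le1$. Let $\gamma_0\in(0,1]$. Suppose that a number $z\ge0$ is attached to each value of each node of $E$, so that:
\begin{itemize}
\item $z\le g_j$ for the values of $j\in E$ stored at time $t_1$;
\item each visit of $i\in E$ in $(t_1,t_2]$ satisfies, for some $\gamma\in[\gamma_0,1]$,
\[
z(\text{new }x_i)\le(1-\gamma)\,z(\text{old }x_i)+\gamma\sum_{j\in E}m_{ij}\,z(\xi_{ij}).
\]
\end{itemize}
Then the values of $j\in E$ stored at a time $t\in[t_1,t_2]$ satisfy
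\[
z\le g_j\exp\big(-\lambda(t-t_1-T)\big),\qquad\lambda=\frac{\varepsilon}{2b(\gamma_0)}.
\]
\end{lemma}
\begin{proof}
We show by induction on the events that such a value, if produced at time $t'$, satisfies $z\le g_je^{-\lambda(t'-t_1)}$. Property~\ref{pr:age} then gives the result.

The claim holds for the values stored at $t_1$, since they have $t'\le t_1$. For a visit of $i$ at a time $t'>t_1$, the induction hypothesis and Property~\ref{pr:age} give
\[
z(\text{new }x_i)\le g_ie^{-\lambda(t'-t_1)}\cdot e^{\lambda S}\big[1-\gamma+\gamma(1-\varepsilon)e^{\lambda D}\big].
\]
Since $\lambda D\le\varepsilon/2$, we have $(1-\varepsilon)e^{\lambda D}\le(1-\varepsilon/2)^2e^{\varepsilon/2}\le1-\varepsilon/2$. The bracket is thus at most $1-\gamma_0\varepsilon/2$. Since $\lambda S\le\gamma_0\varepsilon/2$, its product with $e^{\lambda S}$ is at most one.
\end{proof}

\subsection{Case $\Pb$ irreducible}

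A value of $j$ divided by $\pi_j$ is called \emph{normalized}. Let $I(t)$ be the smallest interval that contains all normalized values stored at time $t$, and let $\omega(t)$ be its length. By Property~\ref{pr:comp}, these intervals are nested. Initially $\omega(0)=\osc(X_0/\pi)$, where the division is entrywise.

\begin{lemma}[Contraction]\label{lem:contr}
Let $0<\beta_0\le\beta\le1$ and $0<\alpha\le1$, with $a=a(\beta)>b=b(\alpha)$. Put
\[
R=\frac a{a-b},\qquad\Theta=2100\,R\,b(\beta_0)\,\tau .
\]
Assume that during $(t_0,t_0+\Theta]$ the fractions lie in $[\alpha,1]$ for negative fluid and in $[\beta_0,\beta]$ for positive fluid. Then, whatever real values are stored at time $t_0$,
\[
\omega(t_0+\Theta)\le\tfrac78\,\omega(t_0).
\]
\end{lemma}
\begin{proof}
We may assume $\omega(t_0)>0$. Subtracting a multiple of $\pi$ from the values does not change the fluids, so after rescaling we may assume $I(t_0)=[0,1]$. Write $y_i=x_i/\pi_i$ and $b_0=b(\beta_0)\ge T$. From $s/\beta>a>b\ge s/\alpha$ we get $\alpha>\beta$, so all fractions are at least $\beta_0$. The fraction used on a zero fluid is immaterial.

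\emph{Step 1: the total movement is bounded.} From time $t_0$ on, \eqref{eq:F} gives $|F_i|\le\pi_i$. The packets present at time $t_0+D$ were sent after $t_0$. They come from at most $1+D/s$ visits of each node $j$, and each such visit sends a positive mass of at most $\beta\pi_j$. The inequality $a>D$ means that $\beta(1+D/s)<1$. Hence $\Phi(t_0+D)\le2$.

On $(t_0+D,t_0+\Theta]$, equation \eqref{eq:U} gives $U^--U^+\le1$, because $0\le\sigma(X)\le1$. Lemma~\ref{lem:flux} gives $U^+\le5b/(a-b)$. Therefore
\[
U^++U^-\le1+\frac{10b}{a-b}\le10R .
\]

\emph{Step 2: a large set of nodes stays almost still.} Let $W=25\,b_0\tau$, and take $\lceil80R\rceil$ consecutive windows of length $W$ starting at $t_0+D$. They fit in the interval, since $D+81RW\le\Theta$. In one of them, say $(t_*,t_*+W]$, we have $U^++U^-\le1/8$.

Let $v_i$ be the total variation of $y_i$ in this window. Then $\sum_i\pi_iv_i\le1/8$, so the nodes with $v_i\le1/4$ have $\pi$-mass at least $1/2$. Among them there is a set $A$ with $\pi(A)\ge1/4$ on which either $y_i(t_*)\le1/2$ for all $i$, or $y_i(t_*)\ge1/2$ for all $i$. The rest of the proof uses only \eqref{eq:visit} with $\gamma\ge\beta_0$, which is invariant under $y\mapsto\one-y$. We may thus assume the first case. All normalized values produced by $A$ in the window are then at most $3/4$. By Property~\ref{pr:age}, so are all those of $A$ that are stored during $(t_*+T,t_*+W]$.

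\emph{Step 3: this set pulls the maximum down.} The vector $\pi(A)\one-\one_A$ is orthogonal to $\pi$, so it equals $h-\Qb h$ for some $h$. Its entries lie in $[-1,1]$, so after adding a constant we have $0\le h_i\le\tau$. Put $g=\one+h/\tau$, whose entries lie in $[1,2]$. For $i\notin A$,
\[
(\Qb g)_i=g_i-\frac{\pi(A)}\tau\le\Big(1-\frac1{8\tau}\Big)g_i .
\]
Attach to a normalized value $y$ the number $z=4(y-3/4)^+\in[0,1]$. This is a convex function of $y$, and it vanishes on the values of $A$ just considered. So Lemma~\ref{lem:barrier} applies on $(t_*+T,t_*+W]$, with $E=\Omega\setminus A$, $\Mb$ the restriction of $\Qb$ to $E$, $\varepsilon=1/(8\tau)$ and $\gamma_0=\beta_0$. The values stored at time $t_*+W$ therefore satisfy
\[
z\le2\exp\Big(-\frac{W-2T}{16\,b_0\tau}\Big)\le2e^{-23/16}<\frac12 .
\]
Hence $I(t_*+W)\subseteq[0,7/8]$.
\end{proof}

\begin{theorem}[Mixing-time rate]\label{th:main}
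Let $\Pb$ be irreducible, and let $\alpha,\beta\in(0,1]$ satisfy $a(\beta)>b(\alpha)$. On every $(s,S,D)$-schedule, the rule $(\alpha,\beta)$ converges to $c\pi$ for some $c\ge\min_i(X_0)_i/\pi_i$, and for all $t\ge0$,
\[
\max_i\Big|\frac{x_i(t)}{\pi_i}-c\Big|\le\omega(t)\le\Big(\frac78\Big)^{\lfloor t/\Theta\rfloor}\osc(X_0/\pi),
\qquad
\Theta=2100\,\frac{a(\beta)\,b(\beta)}{a(\beta)-b(\alpha)}\;\tau .
\]
The same bound holds for the rule $(\beta,\alpha)$.
\end{theorem}
\begin{proof}
Iterate Lemma~\ref{lem:contr} with $\beta_0=\beta$. The nested intervals $I(t)$ shrink to a point $c\in I(0)$, and $I(t)$ contains both $c$ and $x_i(t)/\pi_i$. Changing the sign of all values and fluids exchanges the two fractions and preserves $\omega$, which gives the last claim.
\end{proof}

We have not tried to optimize the numerical constants.

\begin{corollary}[An explicit rule]\label{cor:tuned}
For $\alpha=1$ and $\beta=s/(s+2T)$, Theorem~\ref{th:main} holds with $\Theta\le12600\,\kappa T\tau$. The cap $\Gamma=3|X_0|$ does not alter this rule on any $(s,S,D)$-schedule, and makes it converge on every fair schedule.
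\end{corollary}
\begin{proof}
Here $a(\beta)=2T$, $b(1)=T$ and $b(\beta)=T+2\kappa T\le3\kappa T$. In the run without a cap, we have $\Phi(0)\le|X_0|$, and $U^--U^+\le|X_0|$ on every interval $(0,t]$. Lemma~\ref{lem:flux} gives $U^+\le3|X_0|$, so the cap is never exceeded. The last claim is Theorem~\ref{th:fair}.
\end{proof}

When $s,S,D$ are unknown, a local count of the visits is enough to obtain a stretched exponential rate.

\begin{corollary}[Unknown bounds]
Let $\Pb$ be irreducible and $0<\delta<1$. Suppose that each node uses the rule $(1,k^{-\delta})$ at its $k$-th visit. On every $(s,S,D)$-schedule and for $t\ge t_\delta=S(1+2T/s)^{1/\delta}$,
\[
\omega(t)\le\Big(\frac78\Big)^{n(t)}\omega(0),\qquad
n(t)=\Big\lfloor\frac{t-t_\delta}{8400\,\tau S\,(1+t/s)^\delta}\Big\rfloor .
\]
\end{corollary}
\begin{proof}
If the $k$-th visit of a node occurs at time $t'$, then $t'/S\le k\le1+t'/s$. During $(t_\delta,t]$, the fractions for positive fluid thus lie between $\beta_0=(1+t/s)^{-\delta}$ and $\beta=s/(s+2T)$. Iterate Lemma~\ref{lem:contr}, where $R=2$ and $b(\beta_0)\le2S/\beta_0$.
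\end{proof}

\begin{remark}\label{rem:old}
Theorem~\ref{th:main} has no analogue for the rule $(1,0)$ of \cite{HMB}. Take $\Pb=\pi\one^T$, with $\pi_1=2/(N+1)$ and $\pi_i=1/(N+1)$ for $i\ne1$. Then $\tau\le2$. Start from $e$. At each integer time, visit all nodes and then deliver all packets. Node $1$ never diffuses, and each round multiplies $\omega$ by exactly $1-2/(N+1)$. Halving $\omega$ takes $\Omega(N)$ rounds, whereas the rule $(1,1/3)$ takes $O(1)$ rounds.
\end{remark}

\subsection{Case $\Pb$ reducible}

Let $\Omega_0$ be the set of nodes that belong to no closed class, and let $\rho_0<1$ be the spectral radius of the restriction $\Pb_0$ of $\Pb$ to $\Omega_0$. We set $\rho_0=0$ if $\Omega_0$ is empty. Let $\tau^*$ be the maximum of $1/(1-\rho_0)$ and of the constants $\tau(\Pb_C)$ of the closed classes $C$.

\begin{theorem}[Asymptotic rate]\label{th:red}
Let $\alpha,\beta\in(0,1]$ satisfy $a(\beta)>b(\alpha)$, and let $\Theta^*$ be the time $\Theta$ of Theorem~\ref{th:main} with $\tau^*$ in place of $\tau$. On every $(s,S,D)$-schedule, the rule $(\alpha,\beta)$ converges to a fixed vector $X_\infty$ that is positive on every closed class, and
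\[
|X(t)-X_\infty|=O\big((7/8)^{t/\Theta^*}\big).
\]
The implied constant may depend on $\Pb$, $X_0$ and $\alpha,\beta,s,S,D$.
\end{theorem}
\begin{proof}
The nodes of $\Omega_0$ receive only from $\Omega_0$. Put $r=(1+\rho_0)/2$, and let $g$ be a multiple of $\sum_{k\ge0}r^{-k}\Pb_0^k\one$ that dominates $X_0$ on $\Omega_0$. Then $\Pb_0g\le rg$. Apply Lemma~\ref{lem:barrier} with $z$ the absolute value, $\varepsilon=1-r$ and $\gamma_0=\beta$. Its rate is $\lambda\ge1/(4\tau^*b(\beta))\ge1/\Theta^*$. So the values of $\Omega_0$ stored at time $t$ are $O(e^{-t/\Theta^*})$.

Fix a closed class $C$, and normalize its values by its stationary vector $\pi$. Let $I_k$ be the interval spanned by those stored at time $k\Theta^*$. At that time, start a copy of the scheme on $C$ alone. It has the matrix $\Pb_C$, the same stored values and the same events, and its fluids are given by \eqref{eq:F} with the sum restricted to $C$. Lemma~\ref{lem:contr} applies to this copy.

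A visit replaces $y_i$ by $y_i+\varphi(\bar y_i-y_i)$, where $\bar y_i=\sum_jp_{ij}\xi_{ij}/\pi_i$ and $\varphi(f)=\beta f^+-\alpha f^-$. This function of $(y_i,\bar y_i)$ is non-decreasing in both arguments and commutes with the addition of a constant. It is therefore $1$-Lipschitz for the maximum norm. Hence a visit of $i$ increases the largest difference between the normalized stored values of the two systems by at most
\[
\sum_{j\in\Omega_0}p_{ij}|\xi_{ij}|/\pi_i=O(e^{-k}).
\]
A delivery does not increase it. There are at most $N(1+\Theta^*/s)$ visits in a period of length $\Theta^*$, so the two systems differ by $O(e^{-k})$ throughout the period.

It follows that the normalized values of $C$ stay within $O(e^{-k})$ of $I_k$ during the period, and that the lengths satisfy $|I_{k+1}|\le\frac78|I_k|+O(e^{-k})$. Thus $|I_k|=O((7/8)^k)$, and the normalized values converge at this rate to a common limit. This limit is positive by Property~\ref{pr:comp}. The vector $X_\infty$ vanishes on $\Omega_0$ and is stationary on each closed class, so it is fixed.
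\end{proof}

\section{Lower bounds on the convergence time}\label{sec:lower}

\subsection{Case of arbitrary fractions}

The first bound holds for each matrix separately, even if the fractions are chosen with full knowledge of the matrix, the state and the schedule.

\begin{theorem}[Optimality]\label{th:lower}
Let $\Pb$ be irreducible with $N\ge2$. For all $s,S,D$, there are a starting vector $X_0>0$ and an $(s,S,D)$-schedule such that, for every choice of fractions in $[0,1]$,
\[
\osc(X(t)/\pi)>\tfrac12\osc(X_0/\pi)\qquad\text{for all }0\le t<T(\tau-4)/8 .
\]
\end{theorem}
\begin{proof}
Choose $y^0$ with $\|y^0-\Qb y^0\|_\infty=1$ and $\osc(y^0)=\tau$. Add a constant to make it positive, and put $(X_0)_i=\pi_iy^0_i$. Visit all nodes at the positive multiples of $S$, and deliver each packet exactly $D$ after it is sent. At equal times, visits come before deliveries.

Let $L=\max(S,D)\ge T/2$. We claim that a normalized value of $i$ produced at time $t$ is within $1+t/L$ of $y^0_i$. At a visit of time $t$, each $\xi_{ij}$ is either initial or was produced by time $t-L$. By induction, $|\xi_{ij}/\pi_j-y_j^0|\le t/L$. So $\sum_jq_{ij}\xi_{ij}/\pi_j$ is within $1+t/L$ of $y_i^0$, and \eqref{eq:visit} proves the claim. Therefore $\osc(X(t)/\pi)\ge\tau-2-4t/T$, which exceeds $\tau/2$ in the stated range.
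\end{proof}

The rule of Corollary~\ref{cor:tuned} halves this oscillation within time $6\Theta=O(\kappa T\tau)$. On every matrix with $\tau\ge8$, its worst-case halving time is thus optimal up to a factor $O(\kappa)$.

\subsection{Case of overlapping speeds}

We now show that the condition of Theorem~\ref{th:main} is a threshold. When the two fluids can travel at a common speed, a schedule can keep them on opposite sides of a cycle. It does so by hurrying the fluid that is late and holding back the fluid that is early.

\begin{theorem}[Threshold]\label{th:exp}
Let $s=1$, and let $S\ge1$ and $D\ge0$ be integers. Let $\alpha,\beta\in(0,1]$ satisfy $a(\beta)<b(\alpha)$ and $a(\alpha)<b(\beta)$. There is $c>0$ with the following property. For every sufficiently large multiple $N$ of $4S$, on the directed cycle of length $N$, there are $X_0\in\{1,2\}^N$ and a $(1,S,D)$-schedule for which the rule $(\alpha,\beta)$ satisfies
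\[
\osc(X(t))\ge\tfrac12\qquad\text{for all }t\le e^{cN}.
\]
\end{theorem}
\begin{proof}
Since $a(\gamma)<b(\gamma)$ for every $\gamma$, we can fix $w>0$ such that $a(\gamma)<w<b(\gamma)$ for both $\gamma=\alpha$ and $\gamma=\beta$. Write $N=4m$. The nodes are the integers modulo $N$, and the links are $j\to j+1$. Let $X_0$ be $1$ on $\{0,\dots,2m-1\}$ and $2$ elsewhere. The initial fluid is $+1$ at node $0$, $-1$ at node $2m$, and zero elsewhere.

\emph{Step 1: the schedule.} At an integer time $t$, call node $j$ \emph{fast} if $t-jw\in(0,mw]$ modulo $2mw$, and \emph{slow} otherwise. The fast nodes form two arcs of $m$ nodes. At each time $t=1,2,\dots$ we do the following, in this order.
\begin{enumerate}
\item Visit the nodes of each fast arc in the direction of the cycle. Right after each visit, deliver all packets on the outgoing link of the visited node.
\item Visit the slow nodes $j$ with $t\equiv jD\pmod S$.
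\item Deliver the remaining packets that were sent at time $t-D$.
\end{enumerate}
Node $j$ is visited at most once at each time, and always when $t\equiv jD\pmod S$. So this is a $(1,S,D)$-schedule. As $S$ divides $m$, it is well defined and invariant under the rotation by $2m$.

Node $j$ and its incoming link form the \emph{cell} $j$. The \emph{positive zone} at time $t$ consists of the cells $j$ with $t-jw\in(-mw,mw]$ modulo $4mw$. It is an arc of $2m$ cells. The \emph{negative zone} is its complement, which is also its image under the rotation by $2m$.

\emph{Step 2: a single particle stays in its zone.} Consider a particle that, at each visit of its node, enters the outgoing packet with probability $\gamma$, and then follows that packet. The positive particle starts at node $0$ and has $\gamma=\beta$. The negative particle starts at node $2m$ and has $\gamma=\alpha$. We show that, for some $c>0$ and all large $m$, each particle leaves its zone by time $n=e^{cN}$ with probability at most $1/4$. By the rotation, it suffices to treat a particle that starts at $0$, with $\gamma\in\{\alpha,\beta\}$.

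Number its successive nodes $k=0,1,2,\dots$, without reducing modulo $N$. It leaves $k$ at the $G_k$-th visit after its arrival, where the $G_k$ are independent and geometric with mean $1/\gamma$. Let $\theta_k$ be the time of this departure, and let $Z_k=\theta_k-kw$. We always have
\[
0\le\theta_0\le SG_0,\qquad0\le\theta_k-\theta_{k-1}\le D+SG_k .
\]
Put $\Delta=mw/8$ and $K=\lceil n/w\rceil+m$. Let $\mathcal G$ be the event that:
\begin{itemize}
\item $w+D+SG_k\le\Delta$ for all $k\le K$;
\item for each of the two sequences $G_k-1-w$ and $w-D-SG_k$, every sum of consecutive terms with indices at most $K$ is less than $2\Delta$.
\end{itemize}
The two sequences have the negative means $a(\gamma)-w$ and $w-b(\gamma)$, and they have exponential tails. So there is $\eta>0$ such that $\mathbb Ee^{\eta\zeta}\le1$ for a term $\zeta$ of either sequence. By the maximal inequality for non-negative supermartingales, the sums from a given starting index ever reach $2\Delta$ with probability at most $e^{-2\eta\Delta}$. With the geometric tail of $G_k$ and a union bound, $\mathcal G$ fails with probability at most $C(K+1)e^{-c'm}$, where $C,c'>0$ do not depend on $m$. For $c=c'/8$ and large $m$, this is at most $1/4$.

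Assume that $\mathcal G$ holds, and let $1\le k\le K$. Then $0\le Z_0\le\Delta$ and $|Z_k-Z_{k-1}|\le\Delta$. For $t$ between $\theta_{k-1}$ and $\theta_{k-1}+D+SG_k$, both $t-(k-1)w$ and $t-kw$ are within $\Delta$ of $Z_{k-1}$. This has two consequences.
\begin{itemize}
\item If $\Delta<Z_{k-1}<4\Delta$, the nodes $k-1$ and $k$ are fast during this period. The particle reaches $k$ before its visit of time $\theta_{k-1}$, and $k$ is visited at each integer time. So $Z_k-Z_{k-1}=G_k-1-w$.
\item If $-4\Delta<Z_{k-1}<-\Delta$, both nodes are slow during this period. Then $\theta_{k-1}\equiv(k-1)D\pmod S$, and the particle reaches $k$ just after its visit of time $\theta_{k-1}+D$. So $Z_k-Z_{k-1}=D+SG_k-w$.
\end{itemize}
Suppose that there is a first index $k_2\le K$ with $|Z_{k_2}|\ge4\Delta$, and that $Z_{k_2}>0$. Let $k_1<k_2$ be the last index with $Z_{k_1}\le\Delta$. Then $Z_{k_1+1}\le2\Delta$, and the first case gives
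\[
\sum_{k=k_1+2}^{k_2}(G_k-1-w)=Z_{k_2}-Z_{k_1+1}\ge2\Delta ,
\]
which contradicts $\mathcal G$. If $Z_{k_2}<0$, the same argument applies to $-Z$ with the second case. Hence $|Z_k|<4\Delta$ for all $k\le K$.

While the particle is in the cell $k$, with $1\le k\le K$, we have $Z_{k-1}-w\le t-kw\le Z_k$. So $|t-kw|<5\Delta<mw$, and this also holds for $k=0$. Since $\theta_K>Kw-4\Delta>n$, the particle stays in its zone up to time $n$.

\emph{Step 3: from particles to fluids.} Number the stages of the run up to time $n$ by $r=0,1,\dots$, where stage $r$ follows the $r$-th event and carries its time. For a node or a packet $\ell$, let $\psi_r^\pm(\ell)$ be the probability that a particle of sign $\pm$, placed in $\ell$ at stage $r$, is outside its zone at this stage or at a later one up to time $n$. With $f_r(\ell)$ the fluid in $\ell$, put
\[
\Psi_r=\sum_\ell\big(f_r(\ell)^+\psi_r^+(\ell)+f_r(\ell)^-\psi_r^-(\ell)\big).
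\]
Step 2 gives $\Psi_0\le1/2$.

Before any cancellation, an event moves the fluid of each sign according to the transition probabilities of the corresponding particle. This does not increase $\Psi$, because $\psi_r^\pm(\ell)$ is at least the expectation of $\psi_{r+1}^\pm$ at the next location. Every node lies outside one of the two zones, so $\psi^++\psi^-\ge1$ there. A cancellation therefore lowers $\Psi$ by at least the cancelled mass. If $C_r$ is the total mass cancelled up to stage $r$, we obtain $C_r+\Psi_r\le1/2$.

The positive fluid has total mass $1-C_r$. The positive mass outside the positive zone and the negative mass inside it add up to at most $\Psi_r$. So the net fluid in the positive zone is at least $1-C_r-\Psi_r\ge1/2$. By Property~\ref{pr:fund}, the net fluid in the cell $j$ is $x_{j-1}-x_j$. Its sum over an arc is a difference of two entries of $X$. Hence $\osc(X)\ge1/2$.
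\end{proof}

\begin{remark}
The hypothesis of Theorem~\ref{th:exp} holds whenever $\alpha=\beta$, however small the common fraction is. The periodicity of the cycle is not the cause. Indeed, the rule $(\frac12,\frac12)$ on $\Pb$ produces the same estimates as full diffusions on the aperiodic matrix $(\Ib+\Pb)/2$, with the loops delivered at once.
\end{remark}

\begin{remark}[Single processor]
Suppose that one processor visits every node once per sweep, in an order that may change between sweeps, and delivers all packets at once. This is a $(1,1,0)$-schedule. The schedule above can be realized in this way, by visiting each slow arc against the direction of the cycle. So, for $\alpha,\beta\in(0,1]$, the worst-case halving time is $O(\tau)$ sweeps on every irreducible matrix if $|1/\alpha-1/\beta|>1$. It is $e^{\Omega(\tau)}$ sweeps on directed cycles if $|1/\alpha-1/\beta|<1$.
\end{remark}

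\section{Conclusion}

We have shown that a D-iteration which moves one sign of fluid faster than the other converges at the mixing rate on every irreducible matrix, provided that the intervals between visits and the delays are bounded. The bound is optimal among diffusion schemes up to the speed ratio $S/s$. For integer parameters, rules whose two speed ranges overlap, and in particular all rules with a single fraction, can need exponential time. We leave open the boundary case in which the two ranges only touch. We also leave open whether a scheme without waiting can reach the mixing rate when no lower bound $s$ is assumed.

\end{document}
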